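# Fitting flats to probabilistic data: approximation schemes for monotone norms and losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to fit $k$ flats of dimension at most $j$ to uncertain points in $\mathbb R^d$, where $k$, $j$ and the accuracy $\varepsilon$ are fixed and $d$ is part of the input. For independent points with $N$ possible locations in total, we give a randomized $(1+\varepsilon)$-approximation for the expected maximum distance in time $O(Nd)$.

More generally, we handle any monotone norm, given by a value and subgradient oracle, of arbitrary nondecreasing left-continuous losses of the distances. In time $f(k,j,\varepsilon)N^{O(1)}d$ we find flats whose cost, after their distances are divided by $1+\varepsilon$, is at most $1+\varepsilon$ times the optimum. This covers correlated points with efficiently computable hitting probabilities, and constraints on many tail probabilities at once. The main tool is a dimension-free Ramsey theorem for subspaces. The algorithms run on a real RAM with bounded-degree root finding, and their dependence on $k$, $j$ and $\varepsilon$ is very large.

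## 1 Introduction

Geometric models often have to be chosen before the data are known. A sensor may or may not report, and its position may be known only up to a list of alternatives. Failures of different sensors may have a common cause. The model is then judged by the distance to the farthest point that actually appears, which is a random variable. One may want its expectation to be small, or want it to exceed a tolerance only rarely.

Feldman, Munteanu and Sohler [9] treated the basic case: the model is one point, the data are independent, and the expectation is minimized. Their work raises the question of how much of shape fitting remains efficiently approximable under uncertainty. We answer it for *projective clustering* with a fixed number $k$ of flats of fixed dimension $j$. This family includes the smallest enclosing ball, $k$-center, the smallest enclosing cylinder and subspace clustering.

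Two tools that work for a single center are lost here. The objective is not convex. Moreover, a realization cannot be replaced by a small coreset, even for two planes in $\mathbb R^3$ [12].

### 1.1 Related work

Cormode and McGregor [5] and Guha and Munagala [11] gave bicriteria and constant-factor algorithms for clustering uncertain points. After [9], Krivošija and Munteanu [17] made the running time for one center linear in $d$, and suggested carrying further shape fitting problems over to probabilistic data. Building on [16], Huang and Li [15] obtained approximation schemes for $k$ centers and for a single flat, both in constant dimension. Recently, Gelten, Monemizadeh, Müller and Munteanu [10] handled $k$ centers in any dimension in time $2^{\tilde O(k^4/\varepsilon^6)}\tilde O(Nd)$. These results concern expectations over independent points.

For certain data, the schemes for projective clustering in [6, 13] take polynomial time with an exponent that grows with $k$, $j$ and $1/\varepsilon$. Published near-linear algorithms need restrictions, such as a single flat [14, 24], lines in fixed dimension [2], or polynomially bounded integer coordinates [8, 25]. Ding and Xu [7] instead discard some points or assume regularity.

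Abbasi et al. [1] showed that clustering with *point* centers has a scheme with running time $f(k,\varepsilon)\,\mathrm{poly}(N,d)$ for every monotone norm of the distances. The expected maximum is such a norm, so theirs is the closest general result.

Several of our ingredients have precedents. Lemma 7 is closely related to Pór's universality theorem for vector sequences [22], although we prove it directly. Lemma 12 adapts an argument of Shyamalkumar and Varadarajan [24]. The recursion draws on Clarkson's algorithm for linear programming [4] and on Schapire's boosting [23]. Replacing the maximum over unlikely locations by a sum is an idea from [5, 9].

### 1.2 Our contribution

For independent points we give a linear-time approximation scheme for all fixed $k$ and $j$, in any dimension and for arbitrary real coordinates and probabilities. For $j\ge1$ and unbounded $d$, we know of no published scheme for this problem whose exponent is independent of the parameters, even when $k=1$.

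Our general theorem extends the Euclidean result of [1] from points to flats, and from distances to nondecreasing losses of the distances, given a subgradient oracle. Losses may be discontinuous, at the price of a $1+\varepsilon$ slack in the distances. We can therefore control the distribution of the fitting error as well as its mean.

Both results rest on a geometric theorem that takes the place of convexity. Any sufficiently long list of solutions has a large sublist for which one new solution is almost as close to every point of space as all but a bounded number of the sublist's members. The proof uses Ramsey's theorem repeatedly, so for $j=0$ the algorithms in [1, 10] depend far better on $k$ and $\varepsilon$.

## 2 Preliminaries

Let $P$ be a set of $N$ indexed points in $\mathbb R^d$, where different indices may have the same position. A *solution* $X$ is a tuple of $k$ flats of dimension at most $j$, and $\operatorname{dist}(p,X)$ is the Euclidean distance from $p$ to their union. A norm $\Phi$ on $\mathbb R^P$ is *monotone* if $0\le u\le v$ implies $\Phi(u)\le\Phi(v)$. A *loss* is a nondecreasing left-continuous function from $[0,\infty)$ to $[0,\infty)$.

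**Definition 1.** *Given a monotone norm $\Phi$, losses $(\varphi_p)_{p\in P}$ and $\lambda\ge1$, let*
$$\ell_\lambda(X)=\big(\varphi_p(\operatorname{dist}(p,X)/\lambda)\big)_{p\in P},\qquad \operatorname{cost}_\lambda(X)=\Phi(\ell_\lambda(X)),\qquad \mathrm{OPT}=\inf_X\operatorname{cost}_1(X).$$

**Definition 2.** *A probabilistic point set is a random subset $R\subseteq P$ with $\pi_p=\Pr[p\in R]>0$ for all $p$. Its norm is*
$$\Phi_R(v)=\mathbf E\Big[\max_{p\in R}|v_p|\Big],\qquad\text{where }\max\emptyset=0.$$
*It is independent if $P$ is partitioned into groups $P_i$ such that the sets $R\cap P_i$ are independent and each has at most one element.*

The independent model is that of [9]. Its input consists of the locations, their groups and their probabilities.

An *oracle* for $\Phi$ returns the value and a subgradient at a given $v\ge0$. For $\Phi_R$ it suffices to know the *hitting probabilities* $\Pr[R\cap S\neq\emptyset]$ of given sets $S$. Indeed, order $P$ by decreasing $v_p$ and let $w_p$ be the probability that $p$ is the first element of $R$. This is a difference of two hitting probabilities, and $\langle w,u\rangle\le\Phi_R(u)$ for all $u$, with equality at $v$.

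We use a real RAM that can draw uniform random numbers and find roots of polynomials whose degree is bounded in terms of $k,j,\varepsilon$. Evaluating a loss or calling the oracle counts as one step. Constants in $O(\cdot)$ may depend on $k,j,\varepsilon$, but the exponent in $N^{O(1)}$ is absolute. We write $v_{-Z}$ for $v$ with the coordinates in $Z$ set to zero, and $\pi(S)=\sum_{p\in S}\pi_p$.

## 3 The algorithm and the idea of its analysis

Our main result is the following.

**Theorem 3.** *Fix $k\ge1$, $j\ge0$ and $0<\varepsilon\le1$. There is a randomized algorithm that, with probability at least $2/3$, returns a solution $X$ with*
$$\operatorname{cost}_{1+\varepsilon}(X)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Its running time is*

*(a) $f(k,j,\varepsilon)\,N^{O(1)}d$ for every monotone norm given by an oracle;*

*(b) $f(k,j,\varepsilon)\,Nd$ for the norm of an independent probabilistic point set.*

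Taking the best of several runs reduces the failure probability. Suppose that $\varphi_p(\lambda t)\le\lambda^z\varphi_p(t)$ for a fixed $z$ and all $\lambda\ge1$. Then $\operatorname{cost}_1(X)\le(1+\varepsilon)^{z+1}\mathrm{OPT}$, so we have an ordinary approximation scheme. This applies to powers and to the Huber, Cauchy and Tukey losses. For general losses some slack in the distances is to be expected, since deciding whether two unit balls cover a point set is NP-hard [19].

**Corollary 4.** *Let $R$ be a probabilistic point set with an oracle for its hitting probabilities, and let $M(X)=\max_{p\in R}\operatorname{dist}(p,X)$. For fixed $k,j,\varepsilon$, each of the following can be done with probability at least $2/3$.*

1. *For fixed $z>0$, minimize $\mathbf E[M(X)^z]$ within a factor $1+\varepsilon$, in time $O(N^{O(1)}d)$.*
2. *Given radii $\rho_1,\dots,\rho_L\ge0$ and bounds $q_1,\dots,q_L>0$ such that some solution $X^*$ has $\Pr[M(X^*)>\rho_l]\le q_l$ for all $l$, find in time $O((NL)^{O(1)}d)$ a solution with*
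$$\Pr[M(X)>(1+\varepsilon)\rho_l]\le(1+\varepsilon)q_l\quad\text{for all }l.$$

*For independent points, the first task, and the second with $L=1$, take time $O(Nd)$.*

Lemma 16 will reduce flats to linear subspaces. **Until that lemma, a solution is a $k$-tuple of linear subspaces of dimension at most $a=j+1$.** These tuples form a compact space on which $\operatorname{cost}_1$ is lower semicontinuous, so we can fix an optimal solution $X^*$.

Exhaustive search on a small sample gives a solution that is nearly optimal once a small fraction of the points is excused. We can also require the excused points to be rare in every part of a given partition.

**Definition 5.** *Let $\mathcal B$ be a partition of $P$. A solution $X$ and a set $Z\subseteq P$ form a $(\lambda,\beta)$-good pair for $\mathcal B$ if*
$$\Phi(\ell_\lambda(X)_{-Z})\le\lambda\,\mathrm{OPT}\qquad\text{and}\qquad |Z\cap B|\le\beta|B|\ \text{ for all }B\in\mathcal B.$$

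By refining the partition after each call, we obtain many good pairs whose excused sets barely overlap. In a convex problem we would now average the solutions. We use the following substitute.

**Definition 6.** *A set $X\subseteq\mathbb R^d$ is a $(\lambda,r)$-consensus of the sets $(X_t)_{t\in I}$ if, for every $x\in\mathbb R^d$, fewer than $r$ indices $t\in I$ violate*
$$\operatorname{dist}(x,X)\le\lambda\operatorname{dist}(x,X_t).$$

Equivalently, $\operatorname{dist}(x,X)\le\lambda\max_{t\in A}\operatorname{dist}(x,X_t)$ for every $x$ and every $r$-subset $A\subseteq I$. A consensus of a family is also a consensus of each subfamily.

A consensus needs to excuse only those points that were excused twice. The excused fraction is thus roughly squared, and after a constant number $h$ of levels it is below $1/N$. Algorithm 1 carries this out through the call $\mathrm{Solve}(h,\{P\})$. Its constants $h,\mu,r,s,T$ are fixed in Section 6.

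> **Algorithm 1:** $\mathrm{Solve}(i,\mathcal B)$
>
> 1. If $i=0$, return $\mathrm{Base}(\mathcal B)$.
> 2. For $t=1,\dots,T$, obtain $\mathcal B_t$ by splitting the parts of $\mathcal B$ according to membership in $Z_1,\dots,Z_{t-1}$, and set $(X_t,Z_t)=\mathrm{Solve}(i-1,\mathcal B_t)$.
> 3. Find a solution $X$ that is a $(\mu,r)$-consensus of some $s$ of $X_1,\dots,X_T$.
> 4. Let $Z$ consist of the points that lie in at least two of the sets $Z_t$. Return $(X,Z)$.

Section 4 shows that Step 3 is always possible. Section 5 constructs $\mathrm{Base}$, and Section 6 combines the two. Section 7 treats data streams.

## 4 The consensus of many solutions

Throughout this section it is essential that the number $r$ of exceptions does not depend on the size $s$ of the subfamily.

### 4.1 Bounded dimension

For vectors $y_t$ and an index set $A$, define the compact convex set
$$H_\lambda(A)=\Big\{\sum_{t\in A}\alpha_ty_t:\ \sum_t\alpha_t=1,\ \sum_t|\alpha_t|\le\lambda\Big\}.$$

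**Lemma 7.** *For all $D$, $s$ and $\lambda>1$ there is $T$ such that, for any $y_1,\dots,y_T\in\mathbb R^D$, there are a set $I$ of $s$ indices and a point lying in $H_\lambda(A)$ for every $A\subseteq I$ with $|A|=4^D$.*

*Proof.* The case $D=0$ is trivial. For $D\ge1$, put $\mu=\sqrt\lambda$ and $r=4^{D-1}$. Apply the induction hypothesis with $\mu$ to the first $D-1$ coordinates. We obtain an index set $J$, as large as we wish, and a point $z\in\mathbb R^{D-1}$ such that each $r$-subset $B\subseteq J$ has a number $g(B)$ with $(z,g(B))\in H_\mu(B)$.

Let $K(B,B')$ be the interval between $g(B)$ and $g(B')$, dilated by $\mu$ about its midpoint. Its elements are the numbers $\alpha g(B)+\alpha'g(B')$ with $\alpha+\alpha'=1$ and $|\alpha|+|\alpha'|\le\mu$. Hence
$$\{z\}\times K(B,B')\subseteq H_\lambda(B\cup B').\tag{1}$$
Split a $4r$-subset of $J$ into consecutive blocks $B_1<B_2<B_3<B_4$ of size $r$. Call the subset *linked* if $K(B_1,B_2)$ meets $K(B_3,B_4)$.

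We claim that every sufficiently large subset of $J$ contains a linked set. Split it into consecutive blocks of size $r$. By the Erdős–Szekeres theorem, $g$ is monotone on some $L\ge4+2/(\mu-1)$ of these blocks. By symmetry, say its values are $g_1\le\dots\le g_L$. Choose $i\in\{2,\dots,L-2\}$ minimizing $\Delta=g_{i+1}-g_i$. The intervals $[g_1,g_i]$ and $[g_{i+1},g_L]$ have total length at least $(L-4)\Delta$. Dilation extends each of them on both sides by $(\mu-1)/2$ times its length. This closes the gap $\Delta$ and proves the claim.

By Ramsey's theorem, there is therefore a set $I\subseteq J$ of size $s$ all of whose $4r$-subsets are linked. For each such subset $A$, the set $K_A=\{g:(z,g)\in H_\lambda(A)\}$ is a compact interval. Given two subsets $A,A'$, assume that the $2r$-th element of $A$ is at most that of $A'$. The first half of $A$ then precedes the second half of $A'$, and together they form a linked set. By (1), $K_A$ meets $K_{A'}$. Pairwise intersecting intervals have a common point $g$, and $(z,g)$ is the required point. ∎

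**Lemma 8.** *For all $w$, $s$ and $\lambda>1$ there is $T$ with the following property. Let $V_1,\dots,V_T$ be subspaces of dimension at most $a$ inside a subspace $W\subseteq\mathbb R^d$ of dimension at most $w$. Then some $s$ of them have a $(\lambda,4^{w^2})$-consensus that is a subspace of dimension at most $a$.*

*Proof.* Put $\mu=\sqrt\lambda$. The set of subspaces of $W$ is compact. By the pigeonhole principle, we may therefore pass to a subfamily, as large as we wish, in which every $V_t$ is a graph $\{u+M_tu:u\in V_0\}$ over one subspace $V_0$. Here $M_t:V_0\to W\cap V_0^\perp$ is linear and $1+\|M_t\|^2\le\mu^2$.

Apply Lemma 7 with $\mu$ to the maps $M_t$, viewed as points of $\mathbb R^{w^2}$. Let $I$ and $M$ be the resulting index set and map, and let $V$ be the graph of $M$. Write $x=u+x'$ with $u\in V_0$ and $x'\perp V_0$. For each $A\subseteq I$ of size $4^{w^2}$,
$$\operatorname{dist}(x,V)\le\|x'-Mu\|\le\mu\max_{t\in A}\|x'-M_tu\|.$$
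For every $u'\in V_0$, the Cauchy–Schwarz inequality gives
$$\|x'-M_tu\|\le\|x'-M_tu'\|+\|M_t\|\,\|u-u'\|\le\mu\,\|x-(u'+M_tu')\|.$$
Thus $\|x'-M_tu\|\le\mu\operatorname{dist}(x,V_t)$, which completes the proof. ∎

### 4.2 Removing the dimension

We first obtain a constant factor, and then use it to reach any factor above one.

**Lemma 9.** *For every $a$ there are $C$ and $r$ such that for every $s$ there is $T$ with the following property. In any dimension, any $T$ subspaces of dimension at most $a$ include $s$ that have a $(C,r)$-consensus which is a subspace of dimension at most $a$.*

*Proof.* Put $r=4^{(a+1)^2}$ and $q=(a+1)r$. Let $T_0$ be given by Lemma 8 for dimension $a+1$, size $q$ and factor $2$. For an index set $J$, let $K_J$ consist of the points within distance $1$ of at least $r$ of the subspaces $V_t$, $t\in J$. Call a $q$-set $J$ *bad* if $K_J$ contains *witnesses* $x_0,\dots,x_a$, each at distance more than $C$ from the span of the others.

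We choose $C$ so that the $q$-subsets of a $T_0$-set cannot all be bad. Suppose that they are. The $T_0$ subspaces and all witnesses then fit into $\mathbb R^{n_0}$, where $n_0=aT_0+(a+1)\binom{T_0}{q}$. Let $\Pi$ be the orthogonal projection onto a uniformly random $(a+1)$-dimensional subspace of $\mathbb R^{n_0}$. On any fixed $(a+1)$-dimensional subspace, the least singular value of $\Pi$ is almost surely positive, and its distribution depends only on $a$ and $n_0$. A union bound gives $\kappa>0$, depending only on $a$, and a choice of $\Pi$ with $\|\Pi x\|\ge\kappa\|x\|$ on the span of each tuple of witnesses.

By Lemma 8, the subspaces $\Pi V_t$ indexed by some $q$-set $J$ have a $(2,r)$-consensus $V'$ of dimension at most $a$. The witnesses of $J$ satisfy $\operatorname{dist}(\Pi x_i,V')\le2$, and the nearest points to the $\Pi x_i$ in $V'$ are linearly dependent. So there are coefficients with $\max_i|\alpha_i|=1$ and
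$$\kappa\Big\|\sum_i\alpha_ix_i\Big\|\le\Big\|\sum_i\alpha_i\Pi x_i\Big\|\le2(a+1).$$
For $C=2(a+1)/\kappa$, this contradicts the choice of the witnesses.

Ramsey's theorem now gives a set $I$ of at least $\max(s,q)$ indices with no bad subset. Any $a+1$ points of $K_I$ lie in $K_J$ for some $q$-set $J\subseteq I$. Hence one of them is within distance $C$ of the span of the others.

Consider a finite subset of $K_I$ that spans more than $a$ dimensions. Choose $a$ of its vectors spanning a parallelepiped of maximum volume $v>0$. Together with any further vector $x$ of the subset, they span volume at most $Cv$, since one height is at most $C$ and every base has volume at most $v$. So $x$ is within $C$ of their span. Thus every finite subset of $K_I$ is within $C$ of a subspace of dimension at most $a$. By compactness, one such subspace $U$ works for all of $K_I$.

Finally, if $r$ of the distances $\operatorname{dist}(x,V_t)$, $t\in I$, are at most $\rho$, where $\rho>0$, then $x/\rho\in K_I$. Therefore $\operatorname{dist}(x,U)\le C\rho$, and $U$ is a $(C,r)$-consensus. ∎

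**Theorem 10.** *For all $a$ and $\lambda>1$ there is $r$ such that for every $s$ there is $T$ with the following property. In any dimension, any $T$ subspaces of dimension at most $a$ include $s$ that have a $(\lambda,r)$-consensus which is a subspace of dimension at most $a$.*

*Proof.* By Lemma 9, we may pass to a subfamily, as large as we wish, with a $(C,r_1)$-consensus $U$ of dimension at most $a$. Choose $\xi>0$ with $1+2\sqrt a\,\xi C(C+1)\le\lambda$, and put $u=\lceil4/\xi^2\rceil$.

Let $e_{t,1},\dots,e_{t,a}$ be an orthonormal basis of the projection of $V_t$ onto $U^\perp$, padded with zero vectors. Ramsey's theorem for pairs gives a large index set $J$ and numbers $g_l\in[-1,1]$ such that
$$|\langle e_{t,l},e_{t',l}\rangle-g_l|\le\xi^2/8\qquad\text{for all $l$ and all distinct }t,t'\in J.$$
Let $z_l$ be the mean of $e_{t,l}$ over $J$, and put $W=U+\operatorname{span}(z_1,\dots,z_a)$. Then $\dim W\le2a$.

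The mean of $e_{t,l}$ over any $u$ indices of $J$ is within $\xi$ of $z_l$. Indeed, the difference is $\sum_t\alpha_te_{t,l}$ with $\sum\alpha_t=0$, $\sum|\alpha_t|\le2$ and $\sum\alpha_t^2\le1/u$. Its squared norm is therefore
$$\sum_{t,t'}\alpha_t\alpha_{t'}\big(\langle e_{t,l},e_{t',l}\rangle-g_l\big)\le\frac2u+\frac{\xi^2}{2}\le\xi^2.$$

Fix $x$, and let $x^\circ$ be its component orthogonal to $W$. Since $x^\circ\perp z_l$, fewer than $u$ indices have $\langle x^\circ,e_{t,l}\rangle>\xi\|x^\circ\|$. The same holds for $-x^\circ$. Apart from fewer than $r_1+2au$ indices $t\in J$, we thus have
$$\operatorname{dist}(x,U)\le C\operatorname{dist}(x,V_t)\qquad\text{and}\qquad|\langle x^\circ,e_{t,l}\rangle|\le\xi\|x^\circ\|\ \text{ for all }l.$$

For such a $t$, let $y\in V_t$ be nearest to $x$ and put $\rho=\|x-y\|$. Then $\|x^\circ\|\le C\rho$, and the projection $y'$ of $y$ onto $U^\perp$ has norm at most $(C+1)\rho$. Writing $\Pi_W$ for the projection onto $W$, we get
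$$\|x-\Pi_Wy\|^2\le\rho^2+2\langle x^\circ,y\rangle=\rho^2+2\langle x^\circ,y'\rangle\le\rho^2+2\sqrt a\,\xi\|x^\circ\|\|y'\|\le\lambda\rho^2.$$
Hence $\operatorname{dist}(x,\Pi_WV_t)\le\sqrt\lambda\operatorname{dist}(x,V_t)$. Applying Lemma 8 with factor $\sqrt\lambda$ to the subspaces $\Pi_WV_t$, $t\in J$, proves the theorem with $r=r_1+2au+4^{4a^2}$. ∎

**Corollary 11.** *For all $k$, $a$ and $\mu>1$ there are $r<s\le T$ with $s/(s-r)\le\mu$ such that any $T$ solutions include $s$ that have a solution as a $(\mu,r)$-consensus. It can be found in time $O(d)$.*

*Proof.* Apply Theorem 10 to each of the $k$ components in turn, each time inside the subfamily obtained before. The exceptions add up to a number $r$ that does not depend on $s$, so we can choose $s$ with $s/(s-r)\le\mu$.

For the computation, find an orthonormal basis of the span $S$ of all the given subspaces. Its dimension is at most $akT$. Projecting a consensus into $S$ does not increase its distance from any $x\in S$. For a solution inside $S$, the consensus inequalities for $x\in S$ imply them for all $x$, by Pythagoras. We thus need a point in a nonempty set defined by a first-order formula of constant size over the reals. Quantifier elimination and the computation of a sample point [3] take a constant number of steps. ∎

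The same observation shows that suitable $r,s,T$ can be computed from $k$, $a$ and a rational $\mu$.

## 5 Solving the problem for all but a few points

Fix $0<\eta\le1$ and put $\zeta=\eta/8$.

### 5.1 Discretizing the solutions

**Lemma 12.** *There is $c=c(k,a,\eta)$ with the following property. For every set $Q$ of $m$ points, one can compute in time $O((m+2)^cd)$ a list $\mathcal L(Q)$ of at most $(m+2)^c$ solutions such that, for every solution $Y$, some $X\in\mathcal L(Q)$ satisfies*
$$\operatorname{dist}(p,X)\le(1+\eta)\operatorname{dist}(p,Y)\qquad\text{for all }p\in Q.$$
*Moreover, $Q\subseteq P$ implies $\mathcal L(Q)\subseteq\mathcal L(P)$.*

*Proof.* It suffices to treat one subspace $V$ and then take $k$-tuples. We ignore zero vectors in $Q$. Choose $\nu>0$ with $(1+\nu)^a\le1+\eta$, define $\theta$ by $(1-\theta)(1+\nu/3)^2=1$, and let
$$\Gamma=\Big\{\pm\tfrac{\theta}{1-\theta}(1+\nu/4)^i:\ 0\le i\le\lceil\log_{1+\nu/4}\nu^{-2}\rceil\Big\}.$$
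Call a nonzero vector *reachable* if it arises from a point of $Q$ by at most $L=\lceil\log_{1+\nu/3}(1/\nu)\rceil$ steps of the form
$$y\ \mapsto\ y/\|y\|+g\,p/\|p\|,\qquad p\in Q,\ g\in\Gamma.$$

*Claim.* Unless $V$ is orthogonal to all of $Q$, some reachable $y$ lies in a subspace $V_y$ with $\dim V_y=\dim V$ and $\operatorname{dist}(p,V_y)\le(1+\nu)\operatorname{dist}(p,V)$ for all $p\in Q$.

The lemma follows from the claim by recursion on $a$. List the zero subspace, which handles the case $V\perp Q$. For each reachable $y$, also list $\operatorname{span}(y)+V'$, where $V'$ ranges over the list for dimension $a-1$ and the projection of $Q$ onto $y^\perp$. Each level loses a factor $1+\nu$. The size bound and the inclusion are immediate from this construction.

To prove the claim, write $x=\bar x+\hat x$ with $\bar x\in V$ and $\hat x\perp V$, and let $\sigma(x)=\|\hat x\|/\|\bar x\|$. Start with a point $y\in Q$ having the smallest value $\sigma_0<\infty$ of $\sigma$. We maintain $\sigma(y)\le\sigma_0$. Scale $y$ so that $\|\bar y\|=1$, and put $V_y=\operatorname{span}(y)+(V\cap\bar y^\perp)$.

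For $p\in Q$ and $\alpha=\langle p,\bar y\rangle$, the point $\bar p+\alpha\hat y$ lies in $V_y$. So if $V_y$ fails, some $p$ satisfies
$$\|\hat p-\alpha\hat y\|>(1+\nu)\|\hat p\|.$$
Then $|\alpha|\sigma(y)>\nu\|\hat p\|=\nu\sigma(p)\|\bar p\|$. Since $|\alpha|\le\|\bar p\|$ and $\sigma(y)\le\sigma(p)$, it follows that
$$\nu\sigma_0\le\nu\sigma(p)<\sigma(y)\qquad\text{and}\qquad|\alpha|>\nu\|\bar p\|.\tag{2}$$

For $\kappa\in[1,1+\nu/4]$, put $p'=\kappa p/\alpha$ and $y'=(1-\theta)y+\theta p'$. We have
$$\|\hat p'-\hat y\|\ge(1+3\nu/4)\|\hat p/\alpha\|\ge(1+\nu/3)\|\hat p'\|,$$
and therefore
$$\|\hat y'\|^2=(1-\theta)\|\hat y\|^2+\theta\|\hat p'\|^2-\theta(1-\theta)\|\hat p'-\hat y\|^2\le(1-\theta)\|\hat y\|^2.$$
Also $\langle y',\bar y\rangle\ge1$, so $\sigma(y')\le\sigma(y)/(1+\nu/3)$.

The vector $y'$ is a positive multiple of $y/\|y\|+gp/\|p\|$ with $g=\frac{\kappa\theta}{1-\theta}\cdot\frac{\|p\|}{\alpha\|y\|}$. By (2),
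$$\frac{\|p\|}{|\alpha|\,\|y\|}=\frac{\|\bar p\|}{|\alpha|}\sqrt{\frac{1+\sigma(p)^2}{1+\sigma(y)^2}}\in[1,\nu^{-2}],$$
so some choice of $\kappa$ gives $g\in\Gamma$. After $L$ such steps we have $\sigma(y)\le\nu\sigma_0$, and (2) rules out another failure. ∎

For the rest of the section put
$$b=\lfloor N^{1/(3c+6)}\rfloor,\qquad\gamma=\frac1{6c+12}.$$
The exponent $\gamma$ depends only on $k,a,\eta$. In particular, it does not depend on the constants $K$ and $\delta$ below.

### 5.2 General norms

**Lemma 13.** *Fix $K$ and $\delta>0$, and let $N$ be sufficiently large. Given an oracle for $\Phi$ and a partition $\mathcal B$ with at most $K$ parts, one can find a $(1+\eta,N^{-\gamma})$-good pair with probability at least $1-\delta$ in time $O(N^{O(1)}d)$.*

*Proof.* Form $Q$ by drawing $b^2$ independent uniform points from each part. For $X\in\mathcal L(P)$, let
$$Z_X=\{p:\operatorname{dist}(p,X)>(1+\eta)\operatorname{dist}(p,X^*)\}.$$
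If $|Z_X\cap B|>|B|/b$ for some part $B$, then $Q$ misses $Z_X$ with probability at most $e^{-b}$. For large $N$ we have $(N+2)^ce^{-b}\le\delta$. By Lemma 12, some $X\in\mathcal L(Q)$ has $Z_X\cap Q=\emptyset$. With probability at least $1-\delta$, this solution therefore satisfies
$$|Z_X\cap B|\le n_B:=\lfloor|B|/b\rfloor\ \text{ for all }B,\qquad\Phi(\ell_{1+\eta}(X)_{-Z_X})\le\mathrm{OPT}.\tag{3}$$

We do not know $Z_X$, so we compute a replacement for each of the $O(N)$ solutions $X\in\mathcal L(Q)$. Put $v=\ell_{1+\eta}(X)$. Let $t^*$ be the minimum of $\Phi(v_{-Z})$ subject to $|Z\cap B|\le n_B$ for all $B$.

Let $u_p=\Phi(v_p\mathbf e_p)$, where $\mathbf e_p$ is the coordinate vector. Remove from each part its $n_B$ largest values $u_p$, and let $\tau$ be the largest remaining value. Monotonicity and the triangle inequality give $\tau\le t^*\le N\tau$. If $\tau=0$, take the removed points as $Z$.

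Otherwise, note that every optimal $Z$ contains all points with $u_p>N\tau$. Consider the convex program
$$\min\ \Phi\big((v_p(1-y_p))_p\big)\quad\text{subject to}\quad y\in[0,1]^P,\quad\sum_{p\in B}y_p\le n_B\ \ (B\in\mathcal B),\quad y_p=1\text{ if }u_p>N\tau.$$
Its value is at most $t^*$. Its domain has diameter at most $\sqrt N$, and its subgradients have entries of absolute value at most $N\tau$ in the free coordinates. The projected subgradient method [21] thus reaches additive error $\zeta\tau$ in $O(N^4/\zeta^2)$ iterations. For $Z=\{p:y_p>\zeta\}$ and large $N$,
$$|Z\cap B|\le\frac{|B|}{\zeta b}\le N^{-\gamma}|B|,\qquad\Phi(v_{-Z})\le\frac{1+\zeta}{1-\zeta}\,t^*\le(1+\eta)t^*.$$
Return the pair with the smallest value $\Phi(v_{-Z})$. It is good by (3). ∎

### 5.3 Independent points in linear time

To reach linear time, we must also compare the candidates on a sample. Let $\Phi=\Phi_R$ for an independent $R$. Call $p$ *light* if $\pi_p\le\zeta/N$, and *heavy* otherwise. For weights $\omega\ge0$ and a vector $v\ge0$, define
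$$G_\omega(S)=1-\prod_i\big(1-\omega(S\cap P_i)\big)_+,$$
$$\Psi_\omega(v)=\sum_{p\text{ light}}\omega_pv_p+\int_0^\infty G_\omega(\{p\text{ heavy}:v_p>t\})\,dt,$$
where $x_+=\max(x,0)$. The function $\Psi_\omega$ is monotone and depends only on the coordinates in the support of $\omega$.

Note that $G_\pi(S)=\Pr[R\cap S\ne\emptyset]$. Split $S$ into its heavy part $S_H$ and its light part $S_L$. For $p\in S_L$, independence gives $\Pr[R\cap S=\{p\}]\ge\pi_p(1-G_\pi(S))$. Hence
$$G_\pi(S_H)+\pi(S_L)(1-G_\pi(S))\le G_\pi(S)\le G_\pi(S_H)+\pi(S_L).$$
Since $\pi(S_L)\le\zeta$, integrating over the level sets of $v$ yields
$$\Phi(v)\le\Psi_\pi(v)\le(1+\zeta)\Phi(v).\tag{4}$$

Refine $\mathcal B$ so that each part is entirely light or entirely heavy, and the probabilities in a heavy part differ by a factor of at most $b$. There are still $O(1)$ parts, because $\log_b(N/\zeta)=O(1)$. Call a part *large* if $|B|>b^3$.

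Outside the large parts, set $\omega_p=\pi_p$. In a large part $B$, independently set $\omega_p=\pi_p|B|/b^3$ with probability $b^3/|B|$, and $\omega_p=0$ otherwise.

For $v\ge0$, let $Z(v)$ contain $n_B=\lfloor|B|/b\rfloor\ge|B|/(2b)$ points of each large part $B$. In a heavy part we take those with the largest $v_p$, and in a light part those with the largest $\pi_pv_p$. Ties are broken by index.

**Lemma 14.** *For every fixed $v\ge0$ we have $\mathbf E[\Psi_\omega(v)]\le\Psi_\pi(v)$. Moreover,*
$$\Psi_\omega(v)\ge(1-\zeta)\Psi_\pi(v_{-Z(v)})$$
*except with probability $O(N)e^{-\Omega(b)}$, where the constants depend only on $\zeta$.*

*Proof.* The variables $\omega(S\cap P_i)$ are independent with means $\pi(S\cap P_i)$, and $x\mapsto(1-x)_+$ is convex. Jensen's inequality gives the first statement.

For the second we use Maurer's inequality [18]: a sum $Y$ of independent nonnegative variables $Y_p$ satisfies $\Pr[Y\le\mathbf EY-x]\le\exp(-x^2/(2\sum\mathbf EY_p^2))$. Applied to the nonconstant terms, it shows that if $\mathbf EY\le\Lambda$ and every nonconstant term is at most $2\Lambda/b$, then
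$$\Pr[Y<\mathbf EY-x\Lambda]\le e^{-x^2b/4}.\tag{5}$$

*Light points.* In each large light part, truncate the values $\pi_pv_p$ at the $n_B$-th largest one. Leave the other light values unchanged. Call the results $u_p$ and their sum $\Lambda$. Then $\Lambda$ is at least the light contribution to $\Psi_\pi(v_{-Z(v)})$. In a large part, $u_p\le\Lambda/n_B$, so $Y_p=u_p\omega_p/\pi_p\le2\Lambda/b^2$. By (5), except with probability $e^{-\Omega(b)}$,
$$\sum_{p\text{ light}}\omega_pv_p\ge\sum_pY_p\ge(1-\zeta)\Lambda.$$

*Heavy points.* Fix one of the at most $N$ nonempty sets $S=\{p\text{ heavy}:v_p>t\}$. Obtain $S'$ from $S$ by deleting every large part $B$ with $|S\cap B|\le n_B$. The deleted points lie in $Z(v)$, so it suffices to show
$$G_\omega(S')\ge(1-\zeta)G_\pi(S').$$
Put $\Lambda=\pi(S')$, which we may assume is positive. A point $p\in S'$ in a large part has $\Lambda\ge n_B\pi_p/b$, and hence $\omega_p\le2\Lambda/b$. Thus (5) applies to the weight of every subset of $S'$.

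Let $\Lambda_0=2\ln(1/\zeta)$. If $\Lambda>\Lambda_0$, then $\omega(S')\ge\Lambda/2$ except with probability $e^{-b/16}$. In that event, $G_\omega(S')\ge1-e^{-\Lambda/2}\ge1-\zeta$.

If $\Lambda\le\Lambda_0$, put
$$\tau=\frac{\zeta}{(1+\Lambda_0)(2+\Lambda_0)},\qquad x_i=\pi(S'\cap P_i),\qquad x_i'=\omega(S'\cap P_i).$$
The set $A=\{i:x_i\ge\tau\Lambda\}$ has at most $1/\tau$ elements. By (5), except with probability $O(1)e^{-\Omega(b)}$,
$$x_i'\ge x_i-\tau^2\Lambda\ \text{ for all }i\in A,\qquad\sum_{i\notin A}x_i'\ge\sum_{i\notin A}x_i-\tau\Lambda.$$
For numbers in $[0,1]$ we have $\prod u_i-\prod w_i\le\sum(u_i-w_i)_+$. Together with $1-x\le e^{-x}\le1-x+x^2$ for $x\ge0$, this gives
$$\begin{aligned}
\prod_i(1-x_i')_+&\le\prod_{i\in A}(1-x_i)\cdot e^{-\sum_{i\notin A}x_i}+2\tau\Lambda\\
&\le\prod_i(1-x_i)+\sum_{i\notin A}x_i^2+2\tau\Lambda\\
&\le\prod_i(1-x_i)+\tau\Lambda(2+\Lambda_0).
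\end{aligned}$$
Since $G_\pi(S')\ge1-e^{-\Lambda}\ge\Lambda/(1+\Lambda_0)$, the last term is at most $\zeta G_\pi(S')$. A union bound over the level sets and integration over $t$ finish the proof. ∎

**Lemma 15.** *For an independent probabilistic point set, the conclusion of Lemma 13 holds with running time $O(Nd)$.*

*Proof.* We perform a constant number of independent trials. In each, draw $\omega$ and let $Q$ be its support. Discard the trial if $Q$ has more than $2b^3$ points in some part, which has probability $o(1)$. Otherwise evaluate $\Psi_\omega(\ell_{1+\eta}(X))$ for all $X\in\mathcal L(Q)$. Return the solution $X$ with the smallest value over all trials, together with $Z=Z(\ell_{1+\eta}(X))$.

By (4), Lemma 14 and Markov's inequality, a trial has $\Psi_\omega(\ell_1(X^*))\le(1+\zeta)^2\mathrm{OPT}$ with probability at least $\zeta/(1+\zeta)$. In such a trial, Lemma 12 provides a candidate whose value is no larger. With enough trials, one of them is of this kind with probability at least $1-\delta/2$.

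With probability $1-o(1)$, the lower bound of Lemma 14 holds in all trials for all vectors $\ell_{1+\eta}(X)$ with $X\in\mathcal L(P)$. The returned pair then satisfies
$$\Phi(\ell_{1+\eta}(X)_{-Z})\le\frac{(1+\zeta)^2}{1-\zeta}\,\mathrm{OPT}\le(1+\eta)\mathrm{OPT}.$$
It excuses at most a fraction $1/b\le N^{-\gamma}$ of each refined part, and hence of each original part.

Refinement and sampling take time $O(N)$. Listing and evaluating the candidates takes time $O(b^{3c+6}d)=O(Nd)$. Finally, $Z$ is found by computing $N$ distances and using linear-time selection. ∎

## 6 Proof of Theorem 3

We first give the reduction from flats to subspaces.

**Lemma 16.** *In time $O(Nd)$ one can map the points $p\in P$ to points $\tilde p\in\mathbb R^{d+1}$ so that the following hold.*

1. *For every flat $F$ of dimension at most $j$, some subspace $V$ of dimension at most $j+1$ satisfies $\operatorname{dist}(\tilde p,V)\le\operatorname{dist}(p,F)$ for all $p\in P$.*
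2. *From every such subspace $V$, one can compute in time $O(d)$ a flat $F$ of dimension at most $j$ with $\operatorname{dist}(p,F)\le(1+\eta)\operatorname{dist}(\tilde p,V)$ for all $p\in P$.*

*Proof.* Choose $\Delta>0$ with $\|p\|\le\Delta$ for all $p$. Put $L=4\Delta/\eta$ and $\tilde p=(p,L)$. The span of $F\times\{L\}$ proves the first statement.

For the second, let $V$ be any subspace of dimension at most $j+1$, and let $\theta$ be the angle between $V$ and the last coordinate vector $e$. If $L\sin\theta\ge2\Delta$, then $\operatorname{dist}(\tilde p,V)\ge\Delta$ for all $p$, and $F=\{0\}$ works.

Otherwise $\tan\theta\le\eta$, and we take $F=\{y:(y,L)\in V\}$. There is $u\in V$ with $\langle u,e\rangle=1$ and $\|u\|=1/\cos\theta$. Let $w$ be the component of $\tilde p$ orthogonal to $V$, so that $|\langle w,e\rangle|\le\|w\|\sin\theta$. The point $\tilde p-w+\langle w,e\rangle u$ lies in $F\times\{L\}$, and its distance from $\tilde p$ is at most $(1+\tan\theta)\|w\|$. ∎

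Next we analyze one level of the recursion, with $r,s,T$ as in Corollary 11.

**Lemma 17.** *If each recursive call in Algorithm 1 returns a $(\lambda,\beta)$-good pair for its partition, then $(X,Z)$ is $(\lambda\mu,T^2\beta^2)$-good for $\mathcal B$.*

*Proof.* For $t<t'$ and $B\in\mathcal B$, the set $Z_t\cap B$ is a union of parts of $\mathcal B_{t'}$. Hence
$$|Z_t\cap Z_{t'}\cap B|\le\beta|Z_t\cap B|\le\beta^2|B|.$$
Summing over all pairs gives the bound on $|Z\cap B|$.

Let $I$ index the $s$ solutions used in Step 3. A point $p\notin Z$ lies in at most one set $Z_t$. So at least $s-r$ indices $t\in I$ satisfy both $p\notin Z_t$ and $\operatorname{dist}(p,X)\le\mu\operatorname{dist}(p,X_t)$. Since the losses are nonnegative and nondecreasing, we have coordinatewise
$$\ell_{\lambda\mu}(X)_{-Z}\le\frac1{s-r}\sum_{t\in I}\ell_\lambda(X_t)_{-Z_t}.$$
By monotonicity and the triangle inequality, the left side has norm at most $\frac{s}{s-r}\lambda\,\mathrm{OPT}\le\lambda\mu\,\mathrm{OPT}$. ∎

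*Proof of Theorem 3.* Put $\eta=\varepsilon/7$ and lift the points by Lemma 16. This does not increase OPT. Choose the constants in the following order:

1. Take $\gamma$ from Section 5, and an integer $h$ with $2^h\gamma>2$.
2. Take a rational $\mu>1$ with $\mu^h\le1+\eta$, and $r,s,T$ from Corollary 11.
3. Put $K=2^{Th}$ and $\delta=1/(3T^h)$.

Let $\mathrm{Base}$ be the procedure of Lemma 13 in case (a), and that of Lemma 15 in case (b).

Suppose first that $N$ is large enough for these lemmas and that $T^2\le N^{\gamma/2}$. The call $\mathrm{Solve}(h,\{P\})$ invokes $\mathrm{Base}$ exactly $T^h$ times, always with fresh randomness and at most $K$ parts. With probability at least $2/3$, all these calls succeed. By Lemma 17, the output is then $((1+\eta)\mu^h,\beta_h)$-good, where
$$T^2\beta_h=(T^2N^{-\gamma})^{2^h}\le N^{-2^h\gamma/2}<1/N.$$
Thus no point is excused, and
$$\operatorname{cost}_{(1+\eta)^2}(X)\le(1+\eta)^2\,\mathrm{OPT}.$$

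Otherwise $N$ is bounded by a constant. The member of $\mathcal L(P)$ minimizing $\operatorname{cost}_{1+\eta}$ then gives the same guarantee.

Converting the subspaces back to flats loses another factor $1+\eta$ in the distances, and $(1+\eta)^3\le1+\varepsilon$. The recursion has a constant number of nodes, each of which needs time $O(N+d)$ outside $\mathrm{Base}$. Both time bounds follow. ∎

*Proof of Corollary 4.* For the first task, use $\Phi_R$ and $\varphi_p(t)=t^z$, and rescale $\varepsilon$.

For the second, take $L$ copies of $P$ and give the $l$-th copy the loss $\mathbf 1[t>\rho_l]$. Use the norm $\max_l\Phi_R(v^{(l)})/q_l$, where $v^{(l)}$ is the restriction of $v$ to the $l$-th copy. A subgradient comes from a maximizing $l$. Then $\mathrm{OPT}\le1$ and
$$\operatorname{cost}_{1+\varepsilon}(X)=\max_l\frac{\Pr[M(X)>(1+\varepsilon)\rho_l]}{q_l},$$
so Theorem 3 applies. For $L=1$ this norm is a multiple of $\Phi_R$, and part (b) applies to independent points. ∎

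## 7 Extension to the streaming setting

Suppose that the locations arrive in an arbitrary order, which is the same in every pass. Each comes with its probability, its group index and a constant-size description of its loss.

**Corollary 18.** *For independent points and every fixed $0<\theta\le1$, the guarantee of Theorem 3 can be achieved with $O(N^\theta d)$ words of memory and a number of passes that depends only on $k,j,\varepsilon,\theta$.*

*Proof.* Use $b=\lfloor N^{\theta/(3c+6)}\rfloor$. This replaces $\gamma$ by $\theta\gamma$ and changes only the constants. A first pass finds $N$ and $\Delta$.

Each set returned by $\mathrm{Base}$ is described by one solution and one threshold per part, with ties broken by position in the stream. Every part and every excused set is a Boolean combination of constantly many such sets and of probability ranges. It therefore has a description of $O(d)$ words from which membership can be decided.

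A call to $\mathrm{Base}$ uses one pass to count the parts and one to sample. The samples and candidates fit into $O(N^\theta d)$ words. The thresholds are order statistics, which the Munro–Paterson algorithm [20] finds with $O(N^\theta)$ words in $O(1/\theta)$ passes. Step 3 does not read the stream. ∎

## 8 Conclusion

A fixed number of flats of fixed dimension can be fitted to independent probabilistic points in linear time, to any fixed accuracy and in any ambient dimension. Given a suitable oracle, the same recursion handles correlations, tail constraints and all monotone norms in polynomial time with an absolute exponent. It combines solutions and never needs a coreset of the input.

Two questions remain. Our constants come from iterated Ramsey numbers, and we do not know whether a dependence of $2^{\mathrm{poly}(k,j,1/\varepsilon)}$ is possible. We have also left open whether the algorithms can be derandomized within the same time bounds.
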